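\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\hs}[1]{\|#1\|_{\sf HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{Multilook Coherent Imaging: Undersampling Is Equivalent to Additive Noise}
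\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In undersampled multilook coherent imaging, an image $x$ with $n$ pixels is multiplied by $L$ independent speckle patterns, and each product is observed through the same $m\times n$ Gaussian matrix. For images with $k$ parameters, the worst-case mean squared error (MSE) is known to have order $nk\log n/(m^2L)$. We show that, to first order, this problem coincides with classical pixelwise despeckling. The sensing matrix can be deleted and replaced by additive white noise of variance $\tau$. Without sensor noise, $\tau$ solves $\sum_i x_i^2/(x_i^2+\tau)=m$.

The equivalence holds for every image class, every prior and every estimator. The two problems have the same mutual information up to $o(k\log n)$. Any estimator of the intensity in one problem is matched, image by image, by an estimator in the other. The cost is a factor $1+\epsilon$ in resources and risk, and a remainder of smaller order than the worst-case rate. We need only that this rate tends to zero, that $k\to\infty$, and that $L\log n=o(n)$. As an application, the minimax MSE for $k$ constant patches with intensities up to one is $(2+o(1))\,nk/(m^2L)$, under logarithmically stronger conditions.
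\end{abstract}

\section{Introduction}

\subsection{Problem statement}
A coherent imaging system sees a scene only after each pixel has been multiplied by a random factor, the speckle. With $m$ sensors, $n$ pixels and $L$ looks, the data are
\begin{equation}\label{eq:U}
y_\ell=AXw_\ell+\sigma z_\ell\in\mathbb R^m,\qquad \ell=1,\dots,L.
\end{equation}
Here $X=\diag(x)$, the matrix $A$ is known, and $w_\ell,z_\ell$ are independent standard Gaussian vectors. The goal is to estimate the intensity $s=x^2$ when $m<n$.

Chen, Jana, Metzler, Maleki and Jalali \cite{source} asked how the reconstruction error depends on $m$, $n$, $L$ and the number $k$ of parameters of a deep image prior (DIP). For $\sigma=0$ they bounded the MSE of the maximum likelihood estimator by a constant times
\begin{equation}\label{eq:old}
\frac{nk\log n}{m^2L}+\frac{\sqrt{k\log n}}m .
\end{equation}
The first term is now known to be the right order for the least favorable class with $k$ parameters \cite{xing,precond}. A worst-case rate, however, does not say what error is attainable for a given class. Nor does it say how the error depends on the scene, or how many sensors reach a prescribed accuracy.

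These questions are much more accessible for \emph{despeckling}, where one observes
\begin{equation}\label{eq:D}
r_\ell=Xw_\ell+\sqrt\tau\,z_\ell\in\mathbb R^n,\qquad \ell=1,\dots,L.
\end{equation}
The pixels are then independent and the likelihood involves no matrix. Since $A$ cannot be inverted, results for \eqref{eq:D} have not been applicable to \eqref{eq:U}. We prove that the two problems agree to first order when $\tau$ is the positive solution of
\begin{equation}\label{eq:tau}
\frac{\sigma^2}{\tau}+\frac1n\sum_{i=1}^n\frac{s_i}{s_i+\tau}=\frac mn .
\end{equation}

\subsection{Contributions}
\subsubsection{Equivalence of risks} Theorem~\ref{thm:risk} transfers the risk function of any estimator from \eqref{eq:U} to \eqref{eq:D}, and back. It covers a single look as well as many, $m\ll n$ as well as $m\asymp n$, and classes with more parameters than sensors.

\subsubsection{Equivalence of information} Theorem~\ref{thm:info} shows that the two models carry the same information about the image, uniformly over all priors on the class.

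\subsubsection{An exact error formula} Corollary~\ref{cor:patch} computes the minimax risk of a patch model, including its constant and its dependence on the scene. To our knowledge, no sharp asymptotic risk was previously known for \eqref{eq:U} in this regime.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm and $\hs{\cdot}$ for the Hilbert--Schmidt norm. Operations on vectors act entrywise. Mutual information $I$ and relative entropy $\KL$ are in nats. The matrices $Y,R,W$ have columns $y_\ell,r_\ell,w_\ell$, and $U=XW$ is the speckled field. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $Cn^{-10}$.

\subsection{Organization of the paper}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the assumptions and theorems, and Section~\ref{sec:proof} proves them. The auxiliary lemmas are proved in the appendix.

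\section{Related Work}\label{sec:related}
Recovery from undersampled speckled data was first analyzed, for one look, in \cite{zhou}. The multilook bound \eqref{eq:old} is from \cite{source}. Xing, Jana and Maleki \cite{xing} added sensor noise and proved lower bounds for the least favorable class of a given complexity. Chen, Yang, Liu, Jalali and Maleki \cite{precond} attained the first term of \eqref{eq:old} by preconditioned gradient descent when $Ck\log n\le m\le cn$. Unknown phase distortions are treated in \cite{turb}. All of these results give orders of magnitude. The despeckling model has a separate literature, which includes nonparametric \cite{malekian,jana} and Bayesian \cite{zafari} theory. Our results connect the two lines of work.

Equation \eqref{eq:tau} itself is classical. It is a form of the Marchenko--Pastur equation, and Tse and Hanly \cite{tse} showed that it gives the effective noise of a linear receiver when the powers $s_i$ are \emph{known}. Replacing a random matrix by a scalar channel is also the theme of the decoupling principle \cite{guoverdu} and of the proofs of the replica formula \cite{reeves,barbier}. From the latter we borrow the idea of trading rows of $A$ for a direct observation of the signal. Those results concern the vector that $A$ multiplies, here the field $U$, and determine its information up to $o(n)$. We estimate the variances of that field. Their information, of order at most $k\log n$, can lie far below such an error, and $m/n$ and $L$ may vary with $n$. We therefore need a comparison in which the speckle is integrated out exactly.

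The loss of Fisher information under random compression was computed in \cite{pakrooh} for parameters of a Gaussian mean. Our statements are closer in spirit to the asymptotic equivalence theorems of \cite{brownlow,gnz}, although we compare information and squared error and not Le Cam's distance. The proofs also use Gaussian interpolation \cite{chatterjee}, transport bounds for information \cite{pw}, exponential weighting \cite{leung,zhang}, splitting data by added noise \cite{fission}, and the Gaussian conditioning used in message passing \cite{bayati}.

\section{Main Theoretical Results}\label{sec:main}

\subsection{Model, assumptions and their justifications}
Fix constants $\xi_0>0$, $\sigma_0\ge0$ and $s_0\in(0,1)$, and let $n\ge3$.

\begin{assumption}[Measurement model]\label{as:A}
The entries of $A$ are iid $\cN(0,1/n)$, and $m\le n/(1+\xi_0)$. The noise level $\sigma\in[0,\sigma_0]$ is known.
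\end{assumption}

\begin{assumption}[Image class]\label{as:S}
The intensity $s$ lies in a known set $\cS\subset[s_0,1]^n$ that can be covered by $e^K$ Euclidean balls of radius $n^{-8}$, where $K\ge\log n$.
\end{assumption}

\begin{remark}
For $\sigma=0$ this is the measurement model analyzed in \cite{source}, after rescaling. Under the DIP hypothesis there, $x$ is a $1$-Lipschitz function of a parameter in a $k$-dimensional ball of radius $\sqrt n$, so $K=O(k\log n)$. The same holds for the classes of \cite{xing,precond}, and for the whole cube with $k=n$.
\end{remark}

Let $\tau_m(s)$ be the solution of \eqref{eq:tau}, rounded up to a multiple of $1/n$. We compare two experiments.
\begin{itemize}
\item In the \emph{undersampled experiment} $\cU(m,L)$, one observes $A$ and the data \eqref{eq:U}.
\item In the \emph{despeckling experiment} $\cD(m,L)$, one observes $\tau=\tau_m(s)$ and the data \eqref{eq:D}.
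\end{itemize}
Thus the despeckler knows its noise level. Because of the rounding, this reveals only $O(\log n)$ nats about $s$. In both experiments $\MSE(\hat s,s)=\frac1n\E_s\|\hat s-s\|^2$, where the expectation includes $A$ and any randomization of the estimator. Define
\begin{equation}\label{eq:omega}
\rho=\frac{nK}{m^2L},\qquad \omega=\sqrt\rho+\frac{L\log n}{n}+\frac{\log n}{K}.
\end{equation}
For $K=k\log n$, the rate $\rho$ is the first term of \eqref{eq:old}. In that case $\omega\to0$ exactly when $\rho\to0$, $L\log n=o(n)$ and $k\to\infty$.

\subsection{Main theorems and their implications}

\begin{theorem}[Equivalence of risks]\label{thm:risk}
Let $0<\epsilon\le\min(\xi_0,1)/4$, and put $m^+=\lceil(1+\epsilon)m\rceil$ and $L^+=\lfloor(1+\epsilon)L\rfloor$. There are $c,C>0$, depending only on $(\epsilon,\xi_0,\sigma_0,s_0)$, such that the following holds under Assumptions~\ref{as:A} and~\ref{as:S} whenever $\omega\le c$.

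Let $(\cE,\cF)$ be either $(\cU,\cD)$ or $(\cD,\cU)$. For every estimator $\hat s$ in $\cE(m,L)$ there is an estimator $\tilde s$ in $\cF(m^+,L^+)$ such that
\begin{equation}\label{eq:risk}
\MSE(\tilde s,s)\le(1+\epsilon)\MSE(\hat s,s)+C\omega^{1/4}\rho\qquad\text{for all }s\in\cS .
\end{equation}
\end{theorem}

\begin{theorem}[Equivalence of information]\label{thm:info}
There are $c,C>0$, depending only on $(\xi_0,\sigma_0,s_0)$, such that under Assumptions~\ref{as:A} and~\ref{as:S}, if $\omega\le c$, every prior on $\cS$ satisfies
\[
\big|I(s;\cU(m,L))-I(s;\cD(m,L))\big|\le C\omega^{1/4}K .
\]
\end{theorem}

\begin{remark}
Taking suprema or averages in \eqref{eq:risk} compares the minimax risks of every class, and the Bayes risks of every prior, in both directions. The remainder is smaller than the worst-case rate by the factor $\omega^{1/4}$. The slack in $(m,L)$ accommodates classes whose risk drops abruptly at a critical noise level; for these, \eqref{eq:tau} converts that level into a number of sensors. If $L<1/\epsilon$, then $L^+=L$ and no extra look is used.
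\end{remark}

\begin{corollary}[An exact minimax risk]\label{cor:patch}
Divide the pixels into $k$ patches of equal size and fix $d_0>0$. Let $\bar s\in[s_0+d_0,1]^n$ be constant on patches, and let $\cS$ consist of all patchwise constant $s$ with $\bar s-d_0\le s\le\bar s$. Take $K=10k\log n$. Under Assumption~\ref{as:A}, if $\omega\log^4n\to0$, then in $\cU(m,L)$
\[
\inf_{\hat s}\sup_{s\in\cS}\MSE(\hat s,s)=(2+o(1))\,\frac{k}{nL}\cdot\frac1n\sum_{i=1}^n\big(\bar s_i+\tau_m(\bar s)\big)^2 .
\]
For $\sigma=0$ and $\bar s\equiv1$, the right side is $(2+o(1))\,nk/(m^2L)$.
\end{corollary}

\begin{remark}
Equation \eqref{eq:tau} shows how the cost of undersampling depends on the scene. Let $\sigma=0$ and $\delta=m/n$. By Jensen's inequality, $\tau\le\frac{1-\delta}{\delta}\cdot\frac1n\sum_is_i$, with equality only for flat images. If all but a fraction $p<\delta$ of the pixels have intensity $s_0$, then $\tau\le s_0(1-\delta)/(\delta-p)$. So once the sensors outnumber the bright pixels by a fixed margin, the effective noise is set by the dark background.
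\end{remark}

\subsection{Key steps in the proofs}
\begin{enumerate}
\item We pass from $\cU$ to $\cD$ in $B$ steps. Each step replaces $m/B$ rows of $A$ by a weak direct observation of $U$.
\item Given the image and the data common to both sides of a step, $U$ is Gaussian. Its mean contributes information of order $K/B$ to either observation. Once its trace is revealed, its covariance contributes only order $K/B^2$. The two contributions of the mean agree when $\tau$ solves \eqref{eq:tau}. This gives Theorem~\ref{thm:info}.
\item Equality of information under all priors gives equality of Bayes risks, provided the estimator receives a little side information.
\item We remove the side information by guessing it and checking the guesses on held-out data. With many looks, we hold out looks. With few looks, we create held-out data by adding noise to despeckling data, and we convert $\cU$ into such data explicitly.
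\end{enumerate}

\section{Proofs of the Main Results}\label{sec:proof}
Throughout, $\omega$ is below a sufficiently small constant. Constants may depend on $(\xi_0,\sigma_0,s_0)$ and on any parameter declared fixed. Put
\[
u=\frac{n^2}{m^2L},\qquad \phi_s(h)=\frac1n\sum_i\frac{s_i}{1+hs_i}.
\]
Then $Ku=n\rho$. Also $\log n\le\omega^2m$, because $(\log n/m)^2=\rho\cdot\frac{L\log n}n\cdot\frac{\log n}K$. Equation \eqref{eq:tau} reads
\begin{equation}\label{eq:tau2}
m\tau/n=\sigma^2+\phi_s(1/\tau).
\end{equation}
Its solution satisfies $s_0(n-m)/m\le\tau\le(1+\sigma_0^2)n/m$. Hence $\tau_m(s)\asymp n/m$, and $\tau_m$ takes at most $Cn^2$ values. The solution increases in each $s_i$ and decreases in $m$. By \eqref{eq:tau2}, the product $m\tau$ also decreases in $m$.

We first reduce to a finite class. Partition $\cS$ according to the covering balls and the values of $\tau_m$ and (for Theorem~\ref{thm:risk}) $\tau_{m^+}$. Keep one point from each cell. The resulting set $\cX$ has $\log|\cX|\le CK$. Within a cell, the laws of $U$ differ by at most $CLn^{-16}$ in relative entropy, and hence so do the laws of the data. Estimators may be clipped to $[s_0,1]^n$, so passing to representatives changes an MSE by $O(n^{-7})$. It changes an information by $O(1+Kn^{-7})$, since a total variation error $d$ changes a conditional entropy on $\cX$ by at most $d\log|\cX|+\log2$. These errors are negligible, and we assume $s\in\cX$ from now on.

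\subsection{Auxiliary lemmas}
We use four standard facts; for the first three see \cite{blm,vershynin}.
\begin{itemize}
\item[(F1)] Let $z$ be standard Gaussian and $M$ symmetric. Then $\E e^{z^\top Mz-\Tr M}\le e^{2\hs M^2}$ if $\|M\|_2\le1/4$. Also $|z^\top Mz-\Tr M|\le C(\sqrt y\hs M+y\|M\|_2)$ with probability at least $1-2e^{-y}$. In particular, if $A'$ has $b$ iid rows $\cN(0,I/n)$ and $M$ is any fixed matrix, then with that probability
\begin{equation}\label{eq:rip}
\Big|\hs{A'M}^2-\tfrac bn\hs M^2\Big|\le\tfrac Cn\big(\sqrt{yb}\,\hs M\|M\|_2+y\|M\|_2^2\big).
\end{equation}
\item[(F2)] The singular values of a $p\times q$ standard Gaussian matrix, $p\le q$, are within $\sqrt p+y$ of $\sqrt q$ with probability at least $1-2e^{-y^2/2}$.
\item[(F3)] $\E_PF\le\KL(P\|Q)+\log\E_Qe^F$. Consequently, if $Q=\cN(\theta,I)$ and $F$ is $a$-Lipschitz, then $|\E_PF-\E_QF|\le a\sqrt{2\KL(P\|Q)}$.
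\item[(F4)] Write $\mmse(\cO)=\E\|s-\E[s|\cO]\|^2$. If $Q=s+\sqrt{u/\lambda}\,z$, with $z$ standard Gaussian and independent of $(s,\cO)$, the I-MMSE formula \cite{gsv} gives
\[
\tfrac{\lambda}{2u}\mmse(\cO,Q)\le I(s;Q|\cO)\le\tfrac{\lambda}{2u}\mmse(\cO).
\]
\end{itemize}

The \emph{hybrid experiment} $\cH(j,h)$ consists of $j$ rows $(A_j,Y_j)$ of $(A,Y)$ and of $V_h=hU+\sqrt h\,Z$, with $Z$ an independent standard Gaussian matrix. Independent observations $V_h$ and $V_g$ have their sum, distributed as $V_{h+g}$, as a sufficient statistic for $U$. Given $s$ and the hybrid data, the columns of $U$ are independent Gaussian vectors. Their common covariance and their matrix of means are
\[
\Gamma_s=\tilde S-\tilde SA_j^\top GA_j\tilde S,\qquad \mu_s=\Gamma_sV_h+\tilde SA_j^\top GY_j,
\]
where $\tilde S=\diag(s/(1+hs))$ and $G=(\sigma^2I+A_j\tilde SA_j^\top)^{-1}$. For $\sigma>0$ we have $\Gamma_s^{-1}=\diag(1/s)+hI+A_j^\top A_j/\sigma^2$, and $\Gamma_s^{-1}\mu_s$ does not depend on $s$. Therefore
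\begin{equation}\label{eq:res}
\begin{gathered}
\Gamma_t-\Gamma_s=\Gamma_t\diag(\tfrac1s-\tfrac1t)\Gamma_s,\qquad
\mu_t-\mu_s=\Gamma_t\diag(\tfrac1s-\tfrac1t)\mu_s,\\
s_0\Gamma_s\preceq\Gamma_t\preceq I .
\end{gathered}
\end{equation}
By continuity, \eqref{eq:res} also holds for $\sigma=0$. The next five lemmas are proved in the appendix.

\begin{lemma}\label{lem:post}
Fix $C_0$. Let $j\le2m$, $j\le(1-1/C_0)n$ and $h\le C_0m/n$. Let the data of $\cH(j,h)$ be generated from $s$. Then w.h.p.:
\begin{itemize}
\item[(a)] $|\frac1n\Tr\Gamma_s-\phi_s(h+q)|\le C\sqrt{\log n/n}$, where $q\ge0$ solves $q(\sigma^2+\phi_s(h+q))=j/n$. The left side of this equation has derivative at least $c$ in $q$ on bounded intervals.
\item[(b)] Every $t\in\cX$ with $\|t-s\|^2\le C_0Ku$ satisfies
\begin{equation}\label{eq:diam}
\hs{\mu_t-\mu_s}^2\le CnK/m,\qquad \|\mu_t-\mu_s\|_2^2\le Cn\omega .
\end{equation}
\end{itemize}
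\end{lemma}

\begin{lemma}\label{lem:cont}
Let $s$ take finitely many values. Let $I_P$ and $I'$ be the informations about $s$ in the channels $P_s$ and $\cN(\theta_s',I)$. Suppose that vectors $\theta_s$ satisfy, for all $s,t$,
\[
\|\theta_s-\theta_t\|^2\le\beta,\qquad\big|\|\theta_s-\theta_t\|^2-\|\theta'_s-\theta'_t\|^2\big|\le\gamma,
\]
and let $\alpha=\E\KL(P_s\|\cN(\theta_s,I))$. Then $|I_P-I'|\le\alpha+\sqrt{2\alpha\beta}+\gamma$.
\end{lemma}

Let $\cO$ and $\cV$ be two pieces of data. Let $f$ be a map from $[s_0,1]^n$ to a Euclidean space, determined by $\cO$, and let $\psi$ be a point of that space, determined by $(\cO,\cV)$. We call $(f,\psi)$ a \emph{validator with variance $\nu$} if, for all $t$ and all $|\theta|\le1/\nu$,
\begin{equation}\label{eq:val}
\E\big[e^{\theta\langle\psi-f(s),\,f(t)-f(s)\rangle}\,\big|\,s,\cO\big]\le e^{\nu\theta^2\|f(t)-f(s)\|^2}.
\end{equation}

\begin{lemma}\label{lem:val}
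Fix $\eta\in(0,1/2]$, and let $\cT\subset[s_0,1]^n$ be a deterministic set with $\log|\cT|=O(K)$. In each case below there is a validator with variance $\nu=Cu$ such that
\begin{equation}\label{eq:iso}
\big|\|f(t)-f(t')\|^2-\|t-t'\|^2\big|\le\eta\|t-t'\|^2+C\omega Ku\qquad(t,t'\in\cT).
\end{equation}
\begin{itemize}
\item[(a)] $\cV$ consists of $L'\asymp L$ looks \eqref{eq:D}, at a noise level $\tau\asymp n/m$ contained in $\cO$. Their speckle and noise are independent of $(s,\cO)$.
\item[(b)] $\cV$ consists of $L'\asymp L$ looks \eqref{eq:U}, through $2m'\asymp m$ rows of $A$ contained in $\cO$. Their speckle and noise are independent of $(s,\cO)$. Here the conclusion holds w.h.p.\ over these rows.
\item[(c)] $L=O(1)$, $\cO=(\tau,R+\sqrt\kappa N)$ and $\cV=N$. Here $R$ follows \eqref{eq:D} with $\tau\asymp n/m$, the matrix $N$ is independent standard Gaussian, and $\kappa/\tau\in(0,1]$ is fixed.
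\end{itemize}
In cases (a) and (b) there is also an estimator $\hat s\in\cX$ with $\|\hat s-s\|^2\le CKu$ w.h.p.
\end{lemma}

\begin{lemma}\label{lem:select}
Let $(s,\cO,\cV)$ have law $\mathbb P$, and let $T$ be a random element of a finite set $\cT\subset[s_0,1]^n$ on the same space. Suppose that $(f,\psi)$ is a validator with variance $\nu$ under a law $\mathbb P_0$ with $\KL(\mathbb P\|\mathbb P_0)\le\alpha$. For $\eta\in(0,1/2]$ there is a randomized estimator $\tilde s\in\cT$, based on $(\cO,\cV)$, such that
\[
\E\|f(\tilde s)-f(s)\|^2\le(1+4\eta)\E\|f(T)-f(s)\|^2+\frac{8\nu}{\eta}\big(I(s;T|\cO)+2\alpha\big).
\]
\end{lemma}

\begin{lemma}\label{lem:convert}
Fix $\epsilon$ as in Theorem~\ref{thm:risk} and let $L<1/\epsilon$. From $\cU(m^+,L)$ and independent randomness, one can compute a pair $(\hat\tau,\tilde R)$ with the following properties. The number $\hat\tau\asymp n/m$ lies in a deterministic set $\mathcal G$ of at most $Cn^2$ values. On an extended probability space there is a standard Gaussian matrix $Z^*$, independent of $(s,U,\hat\tau)$, such that with probability at least $1-Cn^{-8}$,
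\begin{equation}\label{eq:convert}
(1+\epsilon/8)\hat\tau\le\tau_m(s),\qquad \hs{\tilde R-U-\sqrt{\hat\tau}Z^*}^2\le C\hat\tau\log n .
\end{equation}
\end{lemma}

\subsection{Details of proof of Theorem~\ref{thm:info}}

\subsubsection{The interpolation}
Conditioning on $\tau_m(s)$ changes each information by at most $C\log n\le C\omega K$. So we may assume that $\tau_m(s)=\tau$ is constant under the prior. Put
\[
H=1/\tau,\qquad v=m\tau/n\asymp1,\qquad h_j=H(1-j/m),\qquad B=\lceil\omega^{-1/2}\rceil .
\]
Then $\cH(m,h_m)$ is $\cU(m,L)$, $\cH(0,h_0)$ is $\cD(m,L)$, and $\omega\le4/B^2$. Split the rows into $B$ blocks of sizes $b\asymp m/B$.

Consider the block $(j,j+b]$ and let $\cO$ be the data of $\cH(j,h_{j+b})$. Adding $b$ new rows $(A',A'U+\sigma Z')$ to $\cO$ gives $\cH(j+b,h_{j+b})$. Adding instead $\sqrt g\,U+Z'$, where
\[
g=Hb/m=b/(nv),
\]
gives $\cH(j,h_j)$. It suffices to show that, given $\cO$, these two observations carry the same information about $s$ up to $CKB^{-3/2}$. The sum over blocks is then at most $CKB^{-1/2}\le C\omega^{1/4}K$.

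\subsubsection{Localizing the posterior}
Either $j\ge m/4$ or $h_{j+b}\ge H/4$. So Lemma~\ref{lem:val} gives an estimator $\hat s(\cO)$ with $\|\hat s-s\|^2\le CKu$ w.h.p. By \eqref{eq:tau2}, $\sigma^2+\phi_s(H)=v+O(1/n)$. Hence $q=Hj/m$ solves the equation of Lemma~\ref{lem:post}(a), with $h=h_{j+b}$, up to $O(1/B)$. It follows that w.h.p.
\begin{equation}\label{eq:trace}
|\sigma^2+\tfrac1n\Tr\Gamma_s-v|\le C/B .
\end{equation}

Let $\cX(\cO)$ be the set of points of $\cX$ that satisfy \eqref{eq:trace} and lie within squared distance $CKu$ of $\hat s$. W.h.p.\ it contains the true image. By Lemma~\ref{lem:post}(b) and the triangle inequality, w.h.p.\ all its pairs satisfy \eqref{eq:diam}.

Now condition on $\cO$, on whether $s\in\cX(\cO)$, and on the integer $\lfloor n\Tr\Gamma_s\rfloor\le n^2$. The last two conditionings cost at most $C\log n\le CK/B^2$. The exceptional events contribute at most $Cn^{-10}K$, since every information is at most $\log|\cX|$. We are left with an arbitrary prior on a set whose points satisfy \eqref{eq:trace}, and whose pairs satisfy \eqref{eq:diam} and, by \eqref{eq:res},
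\begin{equation}\label{eq:cov}
\hs{\Gamma_s-\Gamma_t}^2\le CKu,\qquad|\Tr(\Gamma_s-\Gamma_t)|\le1/n .
\end{equation}
Fix a point $s_*$ of this set.

\subsubsection{Comparing both observations with one Gaussian shift}
We apply Lemma~\ref{lem:cont} twice, with $\theta'_s=\sqrt g\,\mu_s$. By \eqref{eq:diam}, these points have squared diameter at most $CK/B$.

Each observation has independent Gaussian columns with a common covariance $\Lambda_s$, and $\Lambda_s\succeq s_0\Lambda_{s_*}$ by \eqref{eq:res}. Multiply the observation by $\Lambda_{s_*}^{-1/2}$, and let $P_s$ and $\theta_s$ be the resulting law and mean. Since $a-1-\log a\le C(a-1)^2$ for $a\ge s_0$, whenever $\Lambda_{s_*}\succeq cI$ we have
\begin{equation}\label{eq:kl}
\KL(P_s\|\cN(\theta_s,I))\le CL\hs{\Lambda_s-\Lambda_{s_*}}^2 .
\end{equation}

\emph{The direct observation.} The mean is $\sqrt g\,\mu_s$ and $\Lambda_s=I+g\Gamma_s$. As $g\asymp m/(nB)$, \eqref{eq:cov} and \eqref{eq:kl} give $\alpha\le CLg^2Ku\le CK/B^2$. Multiplication by $\Lambda_{s_*}^{-1/2}$ changes squared distances by a factor $1+O(g)$. So $\beta\le CK/B$ and $\gamma\le CK/B^2$. The information is therefore within $CKB^{-3/2}$ of $I'$.

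\emph{The new rows.} Condition on $A'$, which is independent of $s$. The mean is $A'\mu_s$ and $\Lambda_s=\sigma^2I+A'\Gamma_sA'^\top$. By \eqref{eq:trace}, and (F1) on a $1/4$-net of the unit sphere of $\mathbb R^b$, w.h.p.
\[
\|\Lambda_{s_*}-vI\|_2\le C\sqrt{(b+\log n)/n}+C/B\le CB^{-1/2}.
\]
Apply \eqref{eq:rip} with $y=CK$ to all differences $M=\mu_s-\mu_t$. By \eqref{eq:diam}, w.h.p.
\[
\big|v^{-1}\hs{A'M}^2-g\hs M^2\big|\le CK\big(\sqrt{\omega/B}+\omega\big)\le CKB^{-3/2}.
\]
On these events, $\beta\le CK/B$ and $\gamma\le CKB^{-3/2}$. Next, for $N=\Gamma_s-\Gamma_{s_*}$, \eqref{eq:cov} gives
\[
L\,\E\hs{A'NA'^\top}^2=\frac{L}{n^2}\Big(b(b+1)\hs N^2+b(\Tr N)^2\Big)\le CK/B^2 .
\]
So by \eqref{eq:kl}, the average of $\alpha$ over these events is at most $CK/B^2$. Lemma~\ref{lem:cont} and Jensen's inequality show that this information is also within $CKB^{-3/2}$ of $I'$. This proves Theorem~\ref{thm:info}.\qed

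\subsection{Details of proof of Theorem~\ref{thm:risk}}

\subsubsection{Reduction to Bayes risks}
Write $\cE$ and $\cF$ for the data of $\cE(m,L)$ and $\cF(m,L)$, and $\cF^+$ for the data of $\cF(m^+,L^+)$. Put $K_\omega=\omega^{1/4}K\ge\log n$. It suffices to prove that every prior on $\cX$ satisfies
\begin{equation}\label{eq:bayes}
\mmse(\cF^+)\le(1+\epsilon)\mmse(\cE)+CuK_\omega .
\end{equation}
Indeed, $uK_\omega/n=\omega^{1/4}\rho$, and $\mmse(\cE)/n$ is at most the average risk of $\hat s$. The risk vectors of randomized estimators with values in $[s_0,1]^n$ form a bounded convex subset of $\mathbb R^{\cX}$. The minimax theorem, applied to $\MSE(\tilde s,s)-(1+\epsilon)\MSE(\hat s,s)$, then gives \eqref{eq:risk}.

Fix $\eta$ as a sufficiently small absolute multiple of $\epsilon$. Let $\cT\supset\cX$ be the set of averages of $\lceil1/\eta\rceil$ points of $\cX$, so that $\log|\cT|\le CK$. The average of $\lceil1/\eta\rceil$ independent posterior samples lies in $\cT$, and its squared error is at most $1+\eta$ times the minimum. For the validators of Lemma~\ref{lem:val}, Lemma~\ref{lem:select} and \eqref{eq:iso} give
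\begin{equation}\label{eq:sel}
\E\|\tilde s-s\|^2\le(1+\epsilon/4)\E\|T-s\|^2+C_1u\big(I(s;T|\cO)+\alpha+K_\omega\big).
\end{equation}

\subsubsection{An estimate that uses side information}
Let $Q$ be as in (F4), with $\lambda>0$ to be chosen. For either experiment,
\[
I(s;Q|\cF)=I(s;Q)+I(s;\cF|Q)-I(s;\cF).
\]
Apply Theorem~\ref{thm:info} to the prior and to each posterior given $Q$. With (F4), this yields
\[
J:=I(s;Q|\cF)\le I(s;Q|\cE)+CK_\omega\le\tfrac{\lambda}{2u}\mmse(\cE)+CK_\omega .
\]
Let $T$ be the average of $\lceil1/\eta\rceil$ posterior samples given $(\cF,Q)$. By (F4), $\E\|T-s\|^2\le(1+\eta)2uJ/\lambda$.

Suppose that $\cF^+$ supplies data $(\cO,\cV)$ as in Lemma~\ref{lem:val}, with
\begin{equation}\label{eq:leak}
I(s;T|\cO)\le J+C\log n .
\end{equation}
Then \eqref{eq:sel}, with $\alpha=0$, gives
\[
\mmse(\cF^+)\le\Big((1+\tfrac\epsilon4)(1+\eta)+\tfrac{C_1\lambda}2\Big)\Big(\mmse(\cE)+\tfrac{CuK_\omega}\lambda\Big)+CuK_\omega .
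\]
Since $C_1$ does not depend on $\lambda$, a small fixed $\lambda$ proves \eqref{eq:bayes}.

\subsubsection{Three cases with exact held-out data}
\emph{Case $\cF=\cU$, $L\ge1/\epsilon$.} There are $\lfloor\epsilon L\rfloor\ge\epsilon L/2$ extra looks and at least $\epsilon m$ extra rows. Let $\cO$ consist of $\cF$ and the extra rows of $A$. Let $\cV$ be the extra looks on those rows. The extra rows are independent of $(s,\cF,T)$, so we may condition on them and use Lemma~\ref{lem:val}(b). Its exceptional event costs at most $Cn^{-9}$. Data processing gives \eqref{eq:leak}.

In the next two cases, put $\tau^+=\tau_{m^+}(s)$. Since $m\tau$ decreases in $m$, we have $(1+\epsilon/2)\tau^+\le\tau_m(s)$.

\emph{Case $\cF=\cD$, $L\ge1/\epsilon$.} Let $\cO$ consist of $\tau^+$ and the first $L$ looks. Let $\cV$ be the other looks, and use Lemma~\ref{lem:val}(a).

\emph{Case $\cF=\cD$, $L<1/\epsilon$.} Apply Lemma~\ref{lem:val}(c) to $\cF^+$, with $\kappa=\epsilon\tau^+/2$.

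In both cases, $\cF$ can be generated from $\cO$ and the number $\tau_m(s)$ by adding noise. Thus $I(s;\cF|\cO)\le C\log n$. Also $I(s;Q|\cO,\cF)\le J$, because $Q$ is independent of $(\cO,\cF)$ given $s$. The chain rule gives \eqref{eq:leak}.

\subsubsection{The remaining case}
Let $\cF=\cU$, $\cE=\cD$ and $L<1/\epsilon$. Take $(\hat\tau,\tilde R)$ from Lemma~\ref{lem:convert} and put $R=U+\sqrt{\hat\tau}Z^*$. For the analysis, replace $\tilde R$ by $R$ when the second inequality of \eqref{eq:convert} fails. This changes expected squared errors by at most $Cn^{-7}$.

Let $\kappa=\epsilon\hat\tau/24$, and let $N_1,N_2,N_3$ be independent standard Gaussian matrices. Set
\[
\cO=\big(\hat\tau,\ \tilde R+\sqrt\kappa(N_1+N_2)\big),\qquad\cV=N_2 .
\]
Let $\mathbb P_0$ be the law under which $\hat\tau$ is uniform on $\mathcal G$, independent of $(s,U)$, and $\tilde R=R$. Under $\mathbb P_0$, Lemma~\ref{lem:val}(c) applies with noise level $\hat\tau+\kappa$. The chain rule and the convexity of relative entropy give
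\[
\KL(\mathbb P\|\mathbb P_0)\le\log|\mathcal G|+\E\frac{\hs{\tilde R-R}^2}{2\kappa}\le C\log n .
\]

The first inequality of \eqref{eq:convert} is determined by $(s,\hat\tau)$. When it holds, define
\[
R'=R+\sqrt\kappa(N_1+N_2)+\sqrt{\tau_m(s)-\hat\tau-2\kappa}\;N_3 .
\]
Given $(s,U,\hat\tau)$, the matrix $R'-U$ has iid $\cN(0,\tau_m(s))$ entries. Let $T$ be the average of $\lceil1/\eta\rceil$ samples from the posterior of $\cD(m,L)$ at $(\tau_m(s),R')$. When the inequality fails, let $T$ be a fixed point of $\cT$. Then
\[
\E\|T-s\|^2\le(1+\eta)\mmse(\cE)+Cn^{-7}.
\]
The variance of the last noise term in $R'$ is at least $\kappa$. Compare $R'$ with the matrix obtained by adding that noise to the matrix in $\cO$. This gives
\[
I(s;T|\cO)\le C\log n+\E\frac{\hs{\tilde R-R}^2}{2\kappa}\le C\log n,
\]
where the first term pays for $\tau_m(s)$. Now \eqref{eq:sel} yields \eqref{eq:bayes}. This proves Theorem~\ref{thm:risk}.\qed

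\subsection{Proof of Corollary~\ref{cor:patch}}
Let $\mathcal R\asymp ku/n$ denote the claimed leading term. For fixed $\epsilon$, the remainder in \eqref{eq:risk} is $o(\mathcal R)$. In this proof the constants in $O(\epsilon)$ do not depend on $\epsilon$. The function $h\mapsto h(\sigma^2+\phi_s(h))$ has derivative of order one on bounded intervals. So changing $m$ by a factor $1+O(\epsilon)$, or each $s_i$ by $O(\epsilon)$, changes $\tau$ by a factor $1+O(\epsilon)$.

For the upper bound, average $r_{\ell,i}^2-\tau$ over each patch and all looks. In $\cD(m,L)$ this estimator has MSE $\frac{2k}{nL}\cdot\frac1n\sum_i(s_i+\tau_m(s))^2$, which is largest at $\bar s$. Apply Theorem~\ref{thm:risk} to the largest pair whose enlargement does not exceed $(m,L)$. That pair is within a factor $1-O(\epsilon)$ of $(m,L)$, so the minimax risk is at most $(1+O(\epsilon)+o(1))\mathcal R$.

For the lower bound, let $\epsilon<d_0$. Give the patch values independent cosine-squared densities on $[\bar s_i-\epsilon,\bar s_i]$. Let $\tau_0$ be the least value of $\tau_{m^+}$ on the support, and let $R_0$ consist of $L^+$ looks \eqref{eq:D} at level $\tau_0$. Use (F4) twice with $\lambda=\epsilon$:
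\begin{align*}
\mmse(\cD(m^+,L^+))&\ge\mmse(R_0,\tau_{m^+}(s))\ge\tfrac{2u}\epsilon\big(I(s;Q|R_0)-C\log n\big)\\
&\ge\mmse(R_0,Q)-o(ku).
\end{align*}
The patches are independent given $(R_0,Q)$. The Fisher information for one patch value is
\[
\frac nk\Big(\frac{L^+}{2(s_i+\tau_0)^2}+\frac\epsilon u\Big)=(1+O(\epsilon))\frac{nL}{2k(\bar s_i+\tau_m(\bar s))^2}.
\]
It tends to infinity, while the Fisher information of the prior stays bounded. By the van Trees inequality \cite{gill}, the Bayes risk is at least the reciprocal of the mean of their sum. Hence $\mmse(R_0,Q)\ge(1-O(\epsilon)-o(1))n\mathcal R$. Apply Theorem~\ref{thm:risk} with $\cE=\cU$, and let $\epsilon\to0$.\qed

\section{Conclusion}
To first order, undersampling a speckled field through a Gaussian matrix has the same effect on information and on intensity MSE as adding white noise of the variance given by \eqref{eq:tau}. Sharp results for despeckling therefore become sharp results for undersampled imaging, for any class whose risk exceeds the remainder in \eqref{eq:risk}. Our analysis is confined to the real-valued Gaussian model. The estimators in Theorem~\ref{thm:risk} use posterior distributions and the minimax theorem, and we make no claim about their running time. Efficient versions and structured apertures remain open.

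\appendices
\section{Technical results}

\subsection{Proof of Lemma~\ref{lem:post}}
(a) Let $a_i$ be the $i$th column of $A_j$, and let $G_i$ be $G$ computed without that column. Put $q_i=a_i^\top G_ia_i$ and $\bar q=\frac1n\Tr G$; both are zero if $j=0$. By (F2), w.h.p.\ $G$ and all $G_i$ have norm at most $C$. Since $G-G_i$ has rank one, (F1) gives w.h.p.
\[
\max_i|q_i-\bar q|\le C\sqrt{m\log n}/n,\qquad \bar q\le Cm/n .
\]
The Sherman--Morrison formula, and the trace of $G(\sigma^2I+A_j\tilde SA_j^\top)=I$, give
\[
(\Gamma_s)_{ii}=\frac{s_i}{1+(h+q_i)s_i},\qquad \frac jn=\sigma^2\bar q+\frac1n\sum_iq_i(\Gamma_s)_{ii}.
\]
So $\bar q$ solves the equation for $q$ up to $C\sqrt{\log n/n}$. The derivative of the left side of that equation is $\sigma^2+\frac1n\sum_i\tilde S_{ii}/(1+q\tilde S_{ii})^2$, which is at least $c$ on bounded intervals. The root $q$ is bounded because $j/n\le1-1/C_0$. Hence $|\bar q-q|\le C\sqrt{\log n/n}$, and (a) follows.

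(b) Given $A_j$, the columns of $\mu_s$ are iid $\cN(0,\Omega)$, where $\Omega=\diag(s)-\Gamma_s\preceq I$. By the above, $\Omega_{ii}\le h+q_i\le Cm/n$. In view of \eqref{eq:res}, it suffices to bound $D\mu_s$ for $D=\diag(t-s)$. By (F1) and a union bound over $\cX$, w.h.p.
\[
\hs{D\mu_s}^2\le2L\Tr(D\Omega D)+CK\le CL\tfrac mnKu+CK\le CnK/m .
\]

For the operator norm, let $p=\lceil C_0n\rho\rceil\le n$. The diagonal entries of $D^2$ lie in $[0,1]$ and sum to at most $p$. The norm $\|\mu_s^\top D^2\mu_s\|_2$ is convex and increasing in these entries. It is therefore at most the largest squared norm of a submatrix of $\mu_s$ with $p$ rows. By (F2) and a union bound over the $\binom np$ submatrices, this is w.h.p.\ at most
\[
C\big(L+p\log(en/p)+\log n\big)\le Cn\omega .\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:cont}}
Let $Q_s=\cN(\theta_s,I)$. Let $\bar P,\bar Q$ be the mixtures under the prior $\pi$, and put $F_s=\log(dQ_s/d\bar Q)$. Then
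\[
I_P=\E\,\E_{P_s}F_s+\alpha-\KL(\bar P\|\bar Q),\qquad 0\le\KL(\bar P\|\bar Q)\le\alpha .
\]
The gradient of $F_s$ is $\theta_s$ minus a convex combination of the $\theta_t$, so $F_s$ is $\sqrt\beta$-Lipschitz. By (F3), $I_P$ is within $\alpha+\sqrt{2\alpha\beta}$ of
\[
\E\,\E_{Q_s}F_s=-\E\log\sum_t\pi(t)\exp\big(\langle\theta_t-\theta_s,z\rangle-\tfrac12\|\theta_t-\theta_s\|^2\big).
\]
The same formula with $\theta'$ gives $I'$. Replacing the squared norms by their primed versions costs at most $\gamma/2$. Next, interpolate between independent copies of the two Gaussian processes, with weights $\sqrt a$ and $\sqrt{1-a}$. By Gaussian integration by parts, the derivative in $a$ has absolute value
\[
\tfrac14\Big|\E\sum_{t,t'}p_tp_{t'}\big(\|\theta_t-\theta_{t'}\|^2-\|\theta'_t-\theta'_{t'}\|^2\big)\Big|\le\gamma/4,
\]
where $p_t$ are the normalized terms of the sum.\qed

\subsection{Proof of Lemma~\ref{lem:val}}
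(a) Take $f(t)=t$ and $\psi_i=\frac1{L'}\sum_\ell r_{\ell,i}^2-\tau$. By (F1), \eqref{eq:val} holds with $\nu=4(1+\tau)^2/L'\le Cu$.

(b) Split the rows into two matrices $A_1,A_2$ with $m'$ rows each, and let $y_\ell^{(1)},y_\ell^{(2)}$ be the corresponding measurements. Take
\[
f(t)=\frac n{m'}A_1\diag(t)A_2^\top,\qquad\psi=\frac n{m'L'}\sum_\ell y_\ell^{(1)}y_\ell^{(2)\top}.
\]
W.h.p.\ $\|A_1\|_2,\|A_2\|_2\le C$, so $F=f(t)-f(s)$ satisfies $\|F\|_2\le Cn/m$. Given the rows, $\langle\psi-f(s),F\rangle$ is a centered quadratic form in standard Gaussian variables. Its matrix has operator norm at most $Cn\|F\|_2/(mL)\le Cu$, and squared Hilbert--Schmidt norm at most $Cu\hs F^2$. So (F1) gives \eqref{eq:val}.

W.h.p.\ every column of $A_2$ has squared norm $(1+O(\omega))m'/n$. Thus $M=\diag(t-t')A_2^\top$ satisfies
\[
\hs M^2=(1+O(\omega))\tfrac{m'}n\|t-t'\|^2,\qquad\|M\|_2\le C .
\]
Apply \eqref{eq:rip} to $A_1$, with $y=CK$, for all pairs in $\cT$. After multiplication by $(n/m')^2$, its right side is at most $\frac\eta2\|t-t'\|^2+CnK/m^2$. Since $nK/m^2=KuL/n\le\omega Ku$, this proves \eqref{eq:iso}.

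In cases (a) and (b), take $\cT=\cX$ and let $\hat s$ minimize $\|\psi-f(t)\|$ over $\cX$. By \eqref{eq:val} with $\theta=1/(4\nu)$, a given $t$ fits at least as well as $s$ with probability at most $\exp(-\|f(t)-f(s)\|^2/(16\nu))$. A union bound and \eqref{eq:iso} give $\|\hat s-s\|^2\le CKu$ w.h.p.

(c) We use only the first look and work pixel by pixel. Let $r'=r+\sqrt\kappa N$ be the entry of $\cO$ at a pixel of intensity $s_i$, and put
\[
a=\frac{|r'|}{\sqrt\kappa},\qquad N'=\operatorname{sgn}(r')N,\qquad p=\frac\kappa{s_i+\tau+\kappa}\in[c,\tfrac12].
\]
Given $(s,\cO)$, the variables $N'$ are independent across pixels, and $N'\sim\cN(pa,1-p)$. For $y\ge0$, let $w=\sqrt{a^2+2y}-a$, so that $wa+w^2/2=y$. Then
\[
\E\big[e^{-wN'-w^2/2}\,\big|\,s,\cO\big]=e^{-py}.
\]
Define
\[
\psi_i=\kappa\int_0^{y_0}\exp\big(\min\{-wN'-w^2/2,\,M\}\big)\,dy,
\]
and let $f_i(s_i)$ be its conditional mean. For $M=\infty$ we have $f_i=\kappa(1-e^{-py_0})/p$. Since $dp/ds_i=-p^2/\kappa$, its derivative in $s_i$ is $1-(1+py_0)e^{-py_0}$. Fix $y_0$ so that this is within $\eta/6$ of one.

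Write $N'=pa+\sqrt{1-p}\,z$ with $z$ standard Gaussian. Since $wa\le y_0$ and $w\le\sqrt{2y_0}$, the exponent $-wN'-w^2/2$ and its derivative in $p$ are bounded by $C(1+|z|)$, uniformly in $a$. So a sufficiently large constant $M$ changes $f_i'$ by at most $\eta/6$. Then $|f_i'-1|\le\eta/3$, which gives \eqref{eq:iso}. Finally, $0\le\psi_i\le C\kappa$. Hoeffding's lemma gives \eqref{eq:val} with $\nu=Cn^2/m^2$, and this is at most $Cu$ because $L=O(1)$.\qed

\subsection{Proof of Lemma~\ref{lem:select}}
Let $P_1$ be the law of $T$ given $\cO$, and let $P_2$ be its law given $(s,\cO)$. Put $\beta=\eta/(4\nu)$, and draw $\tilde s$ from
\[
\hat P(t)\propto P_1(t)\exp(-\beta\|\psi-f(t)\|^2).
\]
Let $\Delta(t)=\|f(t)-f(s)\|^2$ and $\zeta(t)=2\langle\psi-f(s),f(t)-f(s)\rangle$, and write $P[\cdot]$ for an average over $t\sim P$. The measure $\hat P$ minimizes $\beta P[\Delta-\zeta]+\KL(P\|P_1)$ over $P$. Comparing it with $P_2$ gives
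\[
\beta\,\E\hat P[\Delta-\zeta]+\E\KL(\hat P\|P_1)\le\beta\,\E P_2[\Delta-\zeta]+I(s;T|\cO).
\]
By \eqref{eq:val}, under $\mathbb P_0$ the conditional mean of $e^{\pm\beta\zeta(t)-\eta\beta\Delta(t)}$ given $(s,\cO)$ is at most one. Apply (F3) to $\mathbb P\otimes\hat P$ against $\mathbb P_0\otimes P_1$, and to $\mathbb P\otimes P_2$ against $\mathbb P_0\otimes P_2$:
\[
\beta\,\E\hat P[\zeta-\eta\Delta]\le\E\KL(\hat P\|P_1)+\alpha,\qquad\beta\,\E P_2[-\zeta-\eta\Delta]\le\alpha .
\]
The sum of the three inequalities is
\[
\beta(1-\eta)\E\Delta(\tilde s)\le\beta(1+\eta)\E\Delta(T)+I(s;T|\cO)+2\alpha,
\]
which implies the claim.\qed

\subsection{Proof of Lemma~\ref{lem:convert}}
\subsubsection{Construction}
Use $\lfloor\epsilon m/4\rfloor$ rows and Lemma~\ref{lem:val}(b) to obtain a pilot $s_*\in\cX$ with $\|s_*-s\|^2\le CKu$ w.h.p. Let $B=\lceil20/\epsilon\rceil$. From the other rows, form $B$ blocks of $b=\lfloor(1+3\epsilon/4)m/B\rfloor$ rows. Put
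\[
\hat\tau=\tau_{(1+\epsilon/4)m}(s_*),\qquad H=1/\hat\tau,\qquad g=H/B,\qquad v=b/(ng)\asymp1 .
\]
W.h.p.\ $|\phi_s-\phi_{s_*}|\le\|s-s_*\|/\sqrt n\le C\omega$, and therefore
\[
H(\sigma^2+\phi_s(H))=(1+\epsilon/4+O(\omega))\,m/n .
\]
Since $m\tau$ decreases in $m$, the first inequality of \eqref{eq:convert} follows. Also $Bb\ge(1+0.7\epsilon)m$ and $h\phi_s(h)$ is increasing, so
\begin{equation}\label{eq:margin}
\sigma^2+\phi_s((B-1)g)\le\frac{\sigma^2+\phi_s(H)}{1-1/B}\le(1-\epsilon/4)v .
\end{equation}

Set $\tilde V_0=0$. At step $i=1,\dots,B$, let $(A',Y')$ be block $i$. Let $\hat U$ be the matrix $\mu_{s_*}$ computed from blocks $i+1,\dots,B$, with $h=(i-1)g$ and with $\tilde V_{i-1}$ in place of $V_h$. With $\Xi=Y'-A'\hat U$ and an independent standard Gaussian $n\times L$ matrix $N_i$, put
\begin{equation}\label{eq:step}
\tilde V_i=\tilde V_{i-1}+g\hat U+\frac{A'^\top\Xi}v+\sqrt g\,N_i\Big(I-\frac{\Xi^\top\Xi}{bv}\Big)_+^{1/2}.
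\end{equation}
Here $(\cdot)_+$ is the positive part of a symmetric matrix. The output is $\tilde R=\tilde V_B/H$.

\subsubsection{Coupling with exact data}
We construct standard Gaussian matrices $Z_1^*,\dots,Z_B^*$ with the following property. For each $i$, the matrices $Z_1^*,\dots,Z_i^*$ are independent of one another, and jointly independent of $s$, $U$, the pilot data and blocks $i+1,\dots,B$. Put $V_i^*=igU+\sqrt g\sum_{i'\le i}Z_{i'}^*$.

Suppose this is done up to $i-1$. Let $\mathfrak F$ be generated by $s$, $U$, the pilot data, blocks $i+1,\dots,B$, and $Z_1^*,\dots,Z_{i-1}^*$. The matrix $A'$ and the sensor noise $Z'$ of block $i$ are independent of $\mathfrak F$. Define $\hat U_0$ and $\Xi_0$ as above, with $V_{i-1}^*$ in place of $\tilde V_{i-1}$. Then $E=U-\hat U_0$ is $\mathfrak F$-measurable, and $\Xi_0=A'E+\sigma Z'$.

Let $P$ project onto the column space of $E$, and let $A''$ be an independent copy of $A'$. The matrix $\bar A=A'(I-P)+A''P$ has the law of $A'$ and is independent of $(\mathfrak F,\Xi_0)$. If $\Xi_0^\top\Xi_0\preceq bvI$, define
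\[
\sqrt g\,Z_i^*=\frac{\bar A^\top\Xi_0}v+\sqrt g\,N_i\Big(I-\frac{\Xi_0^\top\Xi_0}{bv}\Big)^{1/2};
\]
otherwise let $Z_i^*=N_i$. Since $1/(nv^2)=g/(bv)$, the matrix $Z_i^*$ is standard Gaussian given $(\mathfrak F,\Xi_0)$. This completes the construction.

\subsubsection{Bounding the difference}
For each value of $\hat\tau$, the data that define $\hat U_0$ are those of $\cH((B-i)b,(i-1)g)$. A union bound over $\mathcal G$ lets us use Lemma~\ref{lem:post} outside an event of probability $Cn^{-8}$. All bounds below hold outside such an event.

By \eqref{eq:margin}, the root in Lemma~\ref{lem:post}(a) satisfies $q\ge(B-i)g$. Hence $\sigma^2+\frac1n\Tr\Gamma_s\le(1-\epsilon/4)v+C\sqrt\omega$. The columns of $U-\mu_s$ are iid $\cN(0,\Gamma_s)$, and $\|\mu_s-\mu_{s_*}\|_2^2\le Cn\omega$ by Lemma~\ref{lem:post}(b). Two applications of (F1) now give
\begin{equation}\label{eq:gram}
\sigma^2I+E^\top E/n\preceq(1-\epsilon/5)vI,\qquad\Xi_0^\top\Xi_0\preceq(1-\epsilon/6)bvI .
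\end{equation}

Run \eqref{eq:step} from $V_{i-1}^*$. The result differs from $V_i^*$ by
\[
v^{-1}\big(PA'^\top\Xi_0-\tfrac bnE-PA''^\top\Xi_0\big).
\]
In an orthonormal basis of the range of $P$, this matrix has at most $L^2$ entries. Given $\mathfrak F$, each entry is a centered sum of $b$ independent Gaussian quadratic forms of size $O(n^{-1/2})$. By (F1), its norm is at most $C\sqrt{b\log n/n}\le C\sqrt{g\log n}$.

It remains to propagate $d_i=\hs{\tilde V_i-V_i^*}$. Assume inductively that $d_{i-1}\le C\sqrt{g\log n}$. We have $\hat U-\hat U_0=\Gamma_{s_*}(\tilde V_{i-1}-V_{i-1}^*)$ and $\|A'\|_2\le C$. So replacing $V_{i-1}^*$ by $\tilde V_{i-1}$ changes $\Xi$, and the first three terms of \eqref{eq:step}, by at most $Cd_{i-1}$. It changes $\Xi^\top\Xi/(bv)$ by at most $Cd_{i-1}/\sqrt b\le C\sqrt{\log n/n}$. By \eqref{eq:gram}, the matrix square root is Lipschitz in this range. Since $\sqrt g\,\|N_i\|_2\le C\sqrt b$, the last term of \eqref{eq:step} also changes by at most $Cd_{i-1}$. Thus
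\[
d_i\le Cd_{i-1}+C\sqrt{g\log n}.
\]
As $B$ is fixed, $d_B^2\le CH\log n$. Dividing by $H^2$ proves the second inequality of \eqref{eq:convert}, with $Z^*=B^{-1/2}\sum_iZ_i^*$.\qed

\end{document}
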